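# Instance-Optimal Networks for Agentic Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the networked learning model of Kearns, Roth, and Ryu. Each agent in a directed acyclic graph sees one of $d$ features and its parents' predictions, fits the label by least squares, and forwards only its prediction. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam determined the worst-case depth of exact aggregation with two parents per agent. It is $\Theta(d)$ for a designer who knows the distribution and $\Theta(d\log d)$ for one who does not.

We determine the optimal depth for *every* distribution and every target error, up to an additive $O(\log^2 d)$. Any error attained at depth $T$, with any number of parents, is attained with two parents at depth $T+O(\log^2 d)$. A single two-parent network of polynomial size and depth $O(T\log d+\log^2 d)$ attains it for all distributions at once. In particular, one fixed network of depth $O(\log^2 d)$ is exact whenever each feature has nonzero correlation with the label.

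We also find the optimal worst-case error for every fixed parent limit $b\ge2$. With knowledge of the distribution it is $(1+o(1))/(2D^3)$ at depth $D<d$. Without it, the error is $\Theta((\log d/D)^3)$ for depths between order $\log^2 d$ and order $d\log d$. The main tool is a simulation of arithmetic circuits by least-squares agents, with constant overhead in size and depth.

## 1 Introduction

When the data for a prediction task is spread over many learners, the learners often exchange conclusions instead of data. Kearns, Roth, and Ryu [KRR26] study this situation on a directed acyclic graph. Every agent regresses a common label on its own features and on the predictions it receives. The aim is for the output agent to compete with the best linear predictor that uses all $d$ features.

Bateni et al. [BHH+26a] let a designer choose the graph and give one feature to each agent, subject to a limit of $b$ parents per agent. An *adaptive* designer knows the distribution, and an *oblivious* designer does not. They show that two parents allow exact aggregation, at worst-case depth $\Theta(d)$ and $\Theta(d\log d)$ respectively.

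Their depth lower bounds use a chain of features in which almost all correlations are exactly zero. This leaves open how deep a network must be for any other distribution. Their exact constructions gain one new direction per round, so they use depth at least linear in $d$ even on typical inputs. The authors also ask how fast the error can fall before it reaches zero. For an adaptive designer with $b\ge2$, their bounds at depth $D<d$ are $\Omega(1/D^3)$ and $O(1/D)$.

Linear systems can be solved quickly in parallel, but an agent cannot be told to execute a step of an algorithm. It cannot add two messages or report a correlation. Its weights are whichever ones minimize its own error. We show that the wiring alone can nevertheless make such agents carry out arbitrary arithmetic.

### 1.1 Our results

Table 1 lists the main bounds. The error bounds are for normalized distributions (Section 2.2). The depth bounds need only finite second moments.

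**Table 1.** Bounds for a fixed parent limit $b\ge2$.

| Designer | Quantity | From [BHH+26a] | This paper |
|---|---|---|---|
| Adaptive | Depth to match every depth-$T$ network | $O(d)$ | $T+O(\log^2d)$ |
| Oblivious | Depth to match every depth-$T$ network | $O(d\log d)$ | $O(T\log d+\log^2d)$ |
| Oblivious | Depth for exact aggregation when all features correlate with the label | $O(d\log d)$ | $O(\log^2d)$ |
| Adaptive | Error at depth $D<d$ | $\Omega(D^{-3})$, $O(D^{-1})$ | $(1+o(1))/(2D^3)$ |
| Oblivious | Error at depth $\log^2d\lesssim D\lesssim d\log d$ | $\Omega(D^{-3})$ | $\Theta((\log d/D)^3)$ |

Join two variables when their inner product is nonzero. A network of depth $T$ can use only the features within distance $T$ of the label in this graph (Proposition 2.1). Our main results say that this is essentially the only obstacle. Two-parent networks of the depths in the first two rows do at least as well as a central learner holding all those features (Theorems 5.1 and 5.2). The term $T\log d$ is necessary for an oblivious designer. No such result holds with one parent, by [BHH+26a, Theorem 4.1].

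For almost every distribution, depth $O(\log^2d)$ is possible with $d^2\log^{O(1)}d$ agents, which is nearly the minimum number. Reducing this depth to $O(\log d)$ is equivalent to an open problem about parallel linear algebra (Theorem 5.3). The last two rows of the table are Theorem 6.1.

The results assume exact least-squares fits, as the model does. The constants are very large, and we make no claim of numerical stability.

## 2 Preliminaries

The features $x_1,\dots,x_d$ and the label $Y$ lie in $L^2(\mathcal D)$, with $\langle U,V\rangle=\mathbb E[UV]$. We call two variables *correlated* when this inner product is nonzero. We write $P_V$ for orthogonal projection onto a subspace $V$, and $P_u$ for projection onto the span of a vector $u$.

A *network* is a finite DAG with one feature assigned to each agent and a designated output agent. An agent predicts $P_VY$, where $V$ is spanned by its feature and its parents' predictions. Its depth is the largest number of agents on a path ending at it. The depth of a network $G$ is that of its output agent, whose prediction is $f_G$. In a *two-parent* network, every in-degree is at most two.

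Let $H=\operatorname{span}\{x_1,\dots,x_d\}$ and $f^*=P_HY$. The *error* of $f\in H$ is its excess mean squared error $\|f^*-f\|^2$. A network is *exact* if $f_G=f^*$.

A prediction $f=P_VY$ is the unique minimizer of the error over $V$, and its error equals $\|f^*\|^2-\|f\|^2$. So the error never increases along an edge. In particular, a binary tree placed above $m$ agents does as well as the best of them and adds depth $\lceil\log_2m\rceil$.

### 2.1 Distance from the label

Put $B_0=\varnothing$ and define
$$H_t=\operatorname{span}\{x_i:i\in B_t\},\qquad B_{t+1}=\{i: x_i\not\perp Y\ \text{ or }\ x_i\not\perp H_t\}.$$
These sets increase with $t$. The set $B_t$ indexes the features within distance $t$ of $Y$ in the graph of correlated pairs. Let
$$e_t=\|f^*-P_{H_t}Y\|^2 .$$
The next fact is the propagation argument of [KRR26, Theorem 5.9], stated for an arbitrary distribution.

**Proposition 2.1.** *Every network of depth at most $T$, with any number of parents, has error at least $e_T$. Also, $e_d=0$.*

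*Proof.* We show by induction that an agent of depth $t$ predicts a vector in $H_t$. Its parents' predictions lie in $H_{t-1}$. If its feature is not indexed by $B_t$, then that feature is orthogonal to $Y$ and to those predictions, so it does not affect the fit.

For the second claim, $B_{d+1}=B_d$. Hence $Y-P_{H_d}Y$ is orthogonal to every feature. ∎

### 2.2 The two settings

A distribution is *normalized* if $\|x_i\|\le1$ for all $i$ and $f^*=\sum_iw_i^*x_i$ for some $w^*$ with $\|w^*\|_1\le1$. Following [BHH+26a], define
$$R_b(d,D)=\sup_{\mathcal D}\inf_G\|f^*-f_G\|^2,\qquad \overline R_b(d,D)=\inf_G\sup_{\mathcal D}\|f^*-f_G\|^2 .$$
Here $\mathcal D$ is normalized, and $G$ has depth at most $D$ and at most $b$ parents per agent. The first quantity describes the adaptive designer and the second the oblivious designer.

## 3 Related Work

Kearns et al. [KRR26] bound the error along paths on which every $M$ consecutive agents see all features. Pal [Pal26] strengthens their lower bound, and Bateni et al. [BHH+26b] find the optimal rate $\Theta(M^2/D)$ for $D\ge M^2$. A classification version is studied in [BHH+26c]. These upper bounds analyze a given network.

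The closest work is [BHH+26a]. To replace three parents by two, its authors view predictions as points in a plane, so that an agent drops a perpendicular from the origin to a line. They multiply complex numbers by rerunning a construction on a similar copy of its input, and they divide by using ratios. We take these ideas from their Appendix E, where they serve to evaluate one particular expression. We add addition, computation on arbitrary data, and the movement of data between planes at constant cost.

Gaussian agents who exchange estimates are studied in [MOT16], and information loss in layered Gaussian networks in [SBB+16]. Hązła et al. [HJMR19] encode Boolean formulas in networks of Bayesian agents to prove hardness results. Doing arithmetic by geometric constructions goes back to von Staudt.

We use parallel linear algebra [Csa76, KP91, Pan92] and Maurey's sampling argument [Pis81]. Our removal of randomness follows the pattern of [Adl78, HS80, CKK+95].

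## 4 Simulating circuits with two parents

For a set $A$ in a Euclidean space, its *foot* $F(A)$ is the point of the affine hull $\operatorname{aff}A$ nearest to the origin. A *foot program* is a circuit in which each step takes two available points $a,b$ and produces $F(a,b)$. After a change of coordinates, each such step is one two-parent agent, and combining many predictions optimally means computing their foot (Appendix B.1).

Call a tuple $(a_0,\dots,a_r)$ of points in $\mathbb R^r$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Its foot is then $0$. A *vector circuit* for this tuple has the inputs
$$0,\quad 1,\quad v_i=a_i-a_0,\quad \sigma_i=\langle a_0,v_i\rangle/\|v_1\|^2\qquad(1\le i\le r).$$
Its gates are $+,-,\times,/$ on real numbers, the vector operations $u+v$ and $\lambda v$, and the inner product $\langle u,v\rangle/\|v_1\|^2$. Recovering $a_0$ from these inputs amounts to solving a linear system.

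**Theorem 4.1.** *Let $r\ge2$. Suppose a vector circuit of size $s$ and depth $h$ computes $a_0$ on some generic tuple, without dividing by zero. Then there are a foot program $\Phi$ of size $O(s+r)$ and depth $O(h)$, and a nonzero polynomial $\phi$ of degree $2^{O(h)}$, such that $\Phi$ outputs $0$ on every tuple in $(\mathbb R^r)^{r+1}$ at which $\phi\ne0$.*

The proof is in Appendix A. A foot step never moves away from the origin, so we cannot place points where we wish. We therefore store values in a form that ignores position. A number $\lambda$ is stored by collinear points $o,\ o+w,\ o+\lambda w$. A vector $v$ is stored by $o,\ o+\varepsilon v,\ o+\varepsilon^2v$, which determine $v$ for any $o$ and any $\varepsilon\neq0$.

Inside one plane, foot steps can evaluate any short formula up to a scale factor $\varepsilon$. Running the same steps again supplies $\varepsilon^2$. Finally, values stored on two skew lines can be moved into a common plane in a bounded number of steps.

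**Corollary 4.2.** *For each $r\ge2$ there is such a pair $\Phi_r,\phi_r$ with size $r^{O(1)}$, depth $O(\log^2r)$, and degree $2^{O(\log^2r)}$.*

*Proof.* Let $M_{ik}=\langle v_i,v_k\rangle/\|v_1\|^2$. Then $a_0=\sum_i\lambda_iv_i$, where $M\lambda=\sigma$. Determinants have circuits of polynomial size and depth $O(\log^2r)$ that divide only by positive integers [Csa76]. Apply Cramer's rule and Theorem 4.1. ∎

## 5 Optimal depth for every distribution

### 5.1 The oblivious designer setting

**Theorem 5.1.** *For all $d\ge2$ and $T\ge1$, there is a two-parent network with $d^{O(1)}$ agents and depth $O(T\log d+\log^2d)$ whose error is at most $e_T$ on every distribution with finite second moments.*

By Proposition 2.1, this one network does as well as every depth-$T$ network, even one built for the distribution with no parent limit. Taking $T=d$ recovers the depth $O(d\log d)$ of [BHH+26a]. For $T\le d$, any fixed two-parent network with this guarantee has depth $\Omega(T\log d)$ (Lemma C.2).

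Taking $T=1$ gives exact aggregation at depth $O(\log^2d)$ whenever all features are correlated with $Y$. For example, suppose all agents train on one i.i.d. sample and no product $x_iY$ has an atom. All empirical correlations are then nonzero almost surely, and the network returns the centralized least-squares fit on that sample.

The proof is in Appendix B.5. Corollary 4.2 needs points in general position, and the predictions may be degenerate. We show that a tree of depth $O(\log d)$ with randomly wired leaves produces general points in the affine hull of its inputs. A general point is correlated with every feature in the next layer, so each round gains a layer. After $T$ rounds we solve one linear system. Polynomially many choices of the random wiring cover all distributions, and we run them in parallel.

### 5.2 The adaptive designer setting

**Theorem 5.2.** *For every distribution with finite second moments on $d\ge2$ features and every $T\ge1$, some two-parent network with $d^{O(1)}$ agents and depth $T+O(\log^2d)$ has error at most $e_T$.*

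Thus, for any parent limit $b\ge2$, the least depth that achieves error $\varepsilon\ge0$ on a given distribution is
$$\min\{T:e_T\le\varepsilon\}+O(\log^2d).$$
The designer reaches the features in $B_T$ along a breadth-first forest and then combines the resulting predictions. The proof is in Appendix B.4.

### 5.3 Generic distributions

Let $\Sigma_{ik}=\langle x_i,x_k\rangle$ and $c_i=\langle x_i,Y\rangle$. A distribution is *generic* if the numbers $c_i$ and $\Sigma_{ik}$, $i\le k$, are algebraically independent over $\mathbb Q$. This holds for almost every $(\Sigma,c)$.

Let $D^*(d)$ be the least depth of a two-parent network that is exact on all generic distributions. Let $\delta(d)$ be the least depth of an arithmetic circuit for the rational function $c^\top\Sigma^{-1}c$, using binary gates $+,-,\times,/$ and the constants $0,1$.

**Theorem 5.3.** *Let $d\ge4$.*

*(a) One two-parent network with $d^2\log^{O(1)}d$ agents and depth $O(\log^2d)$ is exact on every generic distribution.*

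*(b) We have $\delta(d)=O(D^*(d))$ and $D^*(d+2)=O(\delta(d))$.*

The proof is in Appendix B.6. The size in (a) is optimal up to logarithmic factors. Indeed, the distribution of [BHH+26a, Theorem 7.1] requires $\Omega(d^2)$ agents, and it becomes generic after its features are suitably rescaled. By (b), logarithmic depth is possible for these agents if and only if it is possible for unrestricted arithmetic circuits.

## 6 Optimal error as a function of depth

**Theorem 6.1.** *Fix $b\ge2$. For $2\le D<d$,*
$$\frac1{2(D+1)^3}\le R_b(d,D)\le\frac{1+O((\log^2D)/D)}{2D^3}.$$
*There is also a constant $C$ such that, for $C\log^2d\le D\le d\log d/(2\log 2b)$,*
$$\overline R_b(d,D)=\Theta\big((\log d/D)^3\big).$$

The lower bounds use the chain and the path count of [BHH+26a]. The upper bounds are the new part. We show that $e_T\le1/(2T^3)$ for every normalized distribution and then apply the constructions of Section 5. The proof is in Appendix C.

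A second parent therefore improves the adaptive rate from $1/D$ to $1/D^3$. Further parents do not even improve the leading constant. We leave open the oblivious rate for depths between $\log d$ and $\log^2d$.

## A Proofs for the simulation

A *flat* is an affine subspace. On a flat with foot $o$ we have $\|z\|^2=\|o\|^2+\|z-o\|^2$, so within the flat we may treat $o$ as the origin. Whenever we identify a plane with $\mathbb C$, we use a similarity that sends its foot to $0$. The operation $F$ commutes with $z\mapsto\eta z$ and with $z\mapsto\bar z$.

Let
$$\Gamma=\{z:\operatorname{Re}z=|z|^2\}\setminus\{0,1\}.$$
Every $F(1,p)$ lies in $\Gamma\cup\{0,1\}$. We use two facts from [BHH+26a, Lemma E.7 and the proof of Lemma E.4].

* **(F1)** The foot of any three points can be constructed from them in at most $300$ steps.
* **(F2)** If $z,w\in\Gamma$ are distinct, then $F(z,w)=zw$.

A *formula* is an expression in $1$ and given complex numbers that uses $+,-,\times,/$ and conjugation. In the lemmas below, the choice of program may depend on the input points, but the bound on its size does not.

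### A.1 Arithmetic in a plane

**Lemma A.1.** *Let $K\subseteq\mathbb C$ contain $1$ and some $\mu\in\Gamma$. Suppose $K$ is closed under multiplication, division by nonzero elements, and $F$. Then $K$ is a field closed under conjugation. Each sum, difference, or conjugate is obtained from its arguments, $1$, and $\mu$ by $O(1)$ of the three operations.*

*Proof.* For real $x$ and nonzero imaginary $y$, direct computation gives
$$1/F(1,x+y)=1+(1-x)/y. \tag{1}$$

Let $y\ne0$ be imaginary. If $y\in K$, then (1) gives $1+1/y\in K$, so $1+y\in K$.

Suppose instead that $1+y\in K$. We follow a calculation of [BHH+26a]. Applying (1) to $(1+y)^2$ gives $1-y/2\in K$, and repeating this gives $1+y/4\in K$. The numbers $(1+y)(1-y/2)$ and $(1+y/4)^2$ are distinct and have the same imaginary component $y/2$. Their foot is therefore $y/2$, so $y/2\in K$.

Write $1/\mu=1+t$, where $t\ne0$ is imaginary. The two rules put $t/2$, $1-t/2$, and $1+t/2$ in $K$, and then $-t/4$ and $t/4$. Taking ratios gives $-1,2,t\in K$, and also $0=F(1,-1)\in K$. So for imaginary $y$,
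$$y\in K\iff 1+y\in K. \tag{2}$$

Let $K_0=K\cap\mathbb R$. The imaginary elements of $K$ form the set $K_0t$. Writing $x+y=x(1+y/x)$ shows that $K_0+K_0t\subseteq K$.

Now take a nonreal $z=x+y\in K$ and a nonzero $\lambda\in K_0$. Applying (1) and (2) to $z/\lambda$ gives
$$(\lambda-x)/y\in K_0t. \tag{3}$$
For $z=x+t$ with $x\in K_0$, this gives $\lambda-x\in K_0$. Hence $K_0$ is a field. For general $z$, subtract the cases $\lambda=2$ and $\lambda=1$ of (3). This gives $1/y\in K$, so $y\in K_0t$, and then $x\in K_0$.

Thus $K=K_0+K_0t$, and sums and conjugates can be computed componentwise. Each step above used a bounded number of operations. ∎

**Lemma A.2.** *Let $\eta_1,\eta_2,\eta_3\in\mathbb C$ be nonzero and noncollinear. Every $p\in\mathbb C$ is given by a formula of bounded length in the numbers $\eta_n$ and $f_n=F(\eta_n,p)$.*

*Proof.* We may assume $p$ differs from each $\eta_n$. The line through $\eta_n$ and $p$ has equation $z\bar f_n+\bar zf_n=2f_n\bar f_n$ if $f_n\ne0$, and $z\bar\eta_n=\bar z\eta_n$ otherwise. Two of the three lines are distinct. Solve their equations for $z$ and $\bar z$. ∎

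A *wheel* is a finite set $S$ with $1\in S\subseteq\Gamma\cup\{1\}$ that contains two points of $\Gamma$ with different moduli. By (F2),
$$\text{if } w\in\Gamma\setminus S,\text{ then } wS \text{ can be constructed from } S\cup\{w\} \text{ in } |S|-1 \text{ steps.} \tag{4}$$
Suppose $\beta,\gamma\in\Gamma$ and $|\beta|<|\gamma|$. Their arguments lie in $(-\pi/2,\pi/2)$ and are not opposite, so $\beta\gamma=F(\beta,\gamma)$ is not real. Therefore
$$F(1,\beta\gamma)\in\Gamma,\qquad |F(1,\beta\gamma)|<|\beta|. \tag{5}$$

**Lemma A.3.** *Let $S$ be a wheel of at most $k$ points. Let $U$ consist of at most $k$ numbers, each given by a formula of length at most $k$ in the points of $S$. For some real $\varepsilon>0$, the set $\varepsilon U\cup\varepsilon^2U$ can be constructed from $S$ in $O_k(1)$ steps.*

*Proof.* Call $\eta$ a *multiplier* if $\eta S$ can be constructed from $S$. The product of two multipliers is a multiplier, because we can run one program on the output of the other. Their foot is a multiplier, because $F(\eta s,\eta's)=F(\eta,\eta')s$.

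Let $K$ be the set of ratios $\eta/\zeta$ of multipliers with $\zeta\ne0$. It is closed under multiplication and division. It is also closed under $F$, since
$$F(\eta/\zeta,\eta'/\zeta')=F(\eta\zeta',\eta'\zeta)/(\zeta\zeta').$$
The *cost* of an element of $K$ is the least total size of programs for a numerator and a denominator. For each of the three operations, the cost of the result is bounded in terms of $k$ and the costs of the arguments.

Let $\beta$ have least modulus in $S$. If $p$ is constructible and $|p|<|\beta|$, then $F(1,p)$ is zero or lies in $\Gamma\setminus S$. In both cases it is a multiplier, using (4) in the second. Choose $\gamma\in S\cap\Gamma$ with $|\gamma|>|\beta|$. By (5), $\mu=F(1,\beta\gamma)$ is a multiplier in $\Gamma$. So Lemma A.1 applies to $K$, and formulas of bounded length preserve bounded cost.

Let $z\in S$ and $n\in\{1,2,3\}$. The point $\mu^nz$ is constructible and has modulus below $|\beta|$. Hence
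$$F(\mu^{-n},z)=\mu^{-n}F(1,\mu^nz)\in K.$$
The three points $\mu^{-n}$ are noncollinear because $\mu$ is not real. By Lemma A.2, $z$ lies in $K$ and has bounded cost.

The same now holds for every element of $U'=U\cup\bar U\cup S\cup\bar S$. Clearing denominators gives a program $\Pi$ of bounded size that constructs $\eta U'$ from $S$, for some $\eta\ne0$. Its output contains $\eta\bar S$. Since $F$ commutes with $z\mapsto\eta\bar z$, running $\Pi$ on $\eta\bar S$ produces $|\eta|^2\overline{U'}=\varepsilon U'$, where $\varepsilon=|\eta|^2$.

This set contains $\varepsilon S$. Repeating both runs on $\varepsilon S$ produces $\varepsilon^2U'$. ∎

In any Euclidean space, call $(a,b,c)$ a *frame* if
$$\|F(a,b,c)\|<\|F(a,b)\|<\|F(a,c)\|<\|a\|.$$
A frame spans a plane, which we identify with $\mathbb C$ so that $a=1$.

**Lemma A.4.** *Lemma A.3 remains true if $S$ is replaced by any set $A\subset\mathbb C$ of at most $k$ points that contains a frame $(1,b,c)$.*

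*Proof.* Put $\beta=F(1,b)$, $\gamma=F(1,c)$, and $\nu=F(1,\beta\gamma)$. Then $S_{-1}=\{1,\beta,\gamma\}$ is a wheel, and $\nu\in\Gamma\setminus S_{-1}$ by (5). For $n=0,1,2$, define the wheel
$$S_n=\big(S_{n-1}\cup\{F(1,p/\nu^n):p\in A\}\big)\setminus\{0,\nu\}.$$
We can construct $S_0$ directly. From $\nu^nS_n$ we obtain $\nu^{n+1}=F(\nu^n,F(\nu^n\beta,\nu^n\gamma))$, and then $\nu^{n+1}S_n$ by (4). The points $F(\nu^{n+1},p)$ complete $\nu^{n+1}S_{n+1}$. Thus $\nu^2S_2$ takes $O_k(1)$ steps.

The numbers $\nu$ and $F(\nu^n,p)$, for $n=0,1,2$ and $p\in A$, are bounded formulas in $S_2$. By Lemma A.2, so is each $p\in A$, and hence so is each element of $\nu^{-2}U$. Apply Lemma A.3 to $S_2$ and $\nu^{-2}U$, and run the resulting program on $\nu^2S_2$. ∎

### A.2 Storing and moving values

A *register* is a list of points
$$(p_0,\dots,p_5)=(o,\ o+w,\ o+2w,\ o+3w,\ o+4w,\ o+\lambda w),\qquad w\ne0 .$$
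As a scalar register it stores $\lambda$. As a vector register, with $\lambda\neq0$, it stores $w/\lambda$. In complex coordinates on any plane containing it, these values are $(p_5-p_0)/(p_1-p_0)$ and $(p_1-p_0)^2/(p_5-p_0)$.

Lemma A.4 has the following consequence.

* **(W)** Suppose a plane $\mathcal P$ contains a frame and a bounded number of other available points. Let a direction vector $v\ne0$ of $\mathcal P$ and a real number $\lambda$ be bounded formulas in these points. Then $O(1)$ steps produce a register storing $v$, or one storing $\lambda$, on the line $F(\mathcal P)+\mathbb Rv$.

To see this, take $U=\{0,v,2v,3v,4v,\lambda v\}$ and $w=\varepsilon v$. The last point of the register is $\varepsilon^2v$ in the first case and $\varepsilon\lambda v$ in the second.

Call a point $b$ *useful* for a line $L$ if $b\notin L$ and $b\ne F(L\cup\{b\})$.

**Lemma A.5.** *Let a register lie on $L$. Every useful point forms a frame with two points of this register. A register on another line $L'$ has at least two points useful for $L$, and at least three if $L'\cap L=\varnothing$.*

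*Proof.* Work in the plane through $L$ and a useful point $b$, so that $b\ne0$. Among the lines through $b$, one has distance $0$ from the origin and one has distance $|b|$. Every other distance occurs at most twice. The five lines from $b$ to $p_0,\dots,p_4$ therefore include two with different distances in $(0,|b|)$. This gives the frame.

For the second claim, fix $p\in L$. If $b=F(L\cup\{b\})$, then $\langle b,b-p\rangle=0$. This equation has at most two solutions on $L'$. At most one further point of $L'$ lies on $L$. ∎

**Lemma A.6.** *Given registers on skew lines $L,L'$, one can construct in $O(1)$ steps registers with the same values on the parallels to $L$ and $L'$ through $g=F(L\cup L')$.*

*Proof.* By symmetry it suffices to move the first register. Let $u$ be the direction of $L$. Write $b^\circ=b-P_ub$, and for $c\perp u$ write $L_c=c+\mathbb Ru$. The plane through $L_c$ and $b$ has foot $F(c,b^\circ)$. So by Lemma A.5 and (W), a useful point $b$ lets us copy a value from $L_c$ to $L_{F(c,b^\circ)}$. In particular, copies on $L_c$ and $L_{c'}$ yield a copy on $L_{F(c,c')}$.

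Let $L=L_c$. If $c=g$, there is nothing to do. Otherwise, consider the image of $\operatorname{aff}(L\cup L')$ under $b\mapsto b^\circ$. It is a plane $\mathcal Q$ with foot $g$. The line $L'$ maps bijectively onto a line of $\mathcal Q$ that misses $c$.

Exactly one line of $\mathcal Q$ through $c$ has foot $c$. Hence two of the three useful points on $L'$ give copies on lines $L_{c'}$ and $L_{c''}$ with $c',c''\ne c$. The points $c,c',c''$ are noncollinear, so their foot is $g$. By (F1), at most $300$ further copying operations reach $L_g$. ∎

### A.3 Proof of Theorem 4.1

Fix the generic tuple. For any three of its points, the four squared norms in the definition of a frame are distinct rational functions of the coordinates, with rational coefficients. Their values are therefore distinct, and the three points form a frame in a suitable order.

Applying (W) to a triple containing $a_0$ and $a_i$ gives registers for $0$, $1$, $v_i$, and $\langle a_0,v_i\rangle/\|v_i\|^2$. In complex coordinates, the last value is $\operatorname{Re}(a_0/v_i)$.

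Any two stored values can be brought into a plane containing a frame in $O(1)$ steps:

* If their lines are distinct and coplanar, use Lemma A.5.
* If their lines are skew, use Lemma A.6 first.
* If their lines coincide, one of the registers for $v_1,v_2$ lies on a different line and supplies a useful point.

Then (W) performs any scalar operation, as well as $u+v$ and $\lambda v$. It also computes
$$\langle u,v\rangle/\|v\|^2=\operatorname{Re}(u/v)\qquad\text{and}\qquad \|u\|^2/\|v\|^2=u\bar u/(v\bar v).$$
Products of such ratios give the inputs $\sigma_i$ and the inner product gate. A vector that is zero on our tuple needs no register, since a gate using it returns zero or its other argument.

Each gate thus costs $O(1)$ steps, and we end with a register on a line parallel to $a_0$. The affine hull of that line and the point $a_0$ contains $0$. So (F1) produces $0$.

It remains to pass to other tuples. Delete each step whose two arguments are equal on our tuple, using one argument in its place. If $a=U/\alpha$, $b=V/\beta$, and $W=\alpha V-\beta U$, then
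$$F(a,b)=\frac{\beta\,(\|W\|^2U-\langle U,W\rangle W)}{\alpha\beta\|W\|^2} \tag{6}$$
whenever the denominator is nonzero. Apply (6) along the program, treating the input coordinates as variables. Degrees grow by a factor of at most six per level, and each denominator is a multiple of those that feed into it.

The output is therefore $N/\phi$ wherever $\phi\ne0$, where $N$ and $\phi$ have integer coefficients and degree $2^{O(h)}$. At the generic tuple, $\phi\ne0$ and $N=0$. Hence $N$ is identically zero. ∎

## B Proofs for optimal depth

If $f^*=0$, every network is exact. We assume $f^*\ne0$, so that $B_1\neq\varnothing$.

### B.1 From agents to points

Fix a nonzero feature $x_j$, called the *anchor*. Write $h_0=P_{x_j}Y$ and $\tilde f=f-P_{x_j}f$, and let
$$E=\{z\in H: z\perp x_j,\ \langle z,Y\rangle=1\}.$$
An agent *represents* $z\in E$ if it predicts $h_0+z/\|z\|^2$.

Let $V\subseteq H$ be a subspace that contains $x_j$ and meets $E$, and write $P_VY=h_0+h$. Within $V\cap x_j^\perp$, the flat $V\cap E$ is given by $\langle z,h\rangle=1$, so its foot is $h/\|h\|^2$. Thus an agent predicts $P_VY$ exactly when it represents $F(V\cap E)$.

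For $A\subseteq E$ we have $\operatorname{span}(\{x_j\}\cup A)\cap E=\operatorname{aff}A$. So an agent that observes $x_j$, and whose parents represent $a$ and $b$, represents $F(a,b)$. Every foot program in $E$ is therefore a two-parent network.

The other features act through the maps
$$F_i(z)=F(\operatorname{span}\{z,\tilde x_i\}\cap E).$$
If $\tilde x_i\not\perp Y$, then $F_i(z)=F(z,\pi_i)$, where $\pi_i=\tilde x_i/\langle\tilde x_i,Y\rangle$. Otherwise $F_i(z)=z-P_{\tilde x_i}z$. In particular, $F_j$ is the identity.

Two agents implement $F_i$. Let $p$ be the prediction representing $z$. The first agent observes $x_i$, receives $p$, and predicts some $f$. The second observes $x_j$ and receives $p$ and $f$. If $f\notin\operatorname{span}\{p\}$, its inputs span $\operatorname{span}\{x_j,p,x_i\}$. Otherwise $f=p$, and $Y-p$ is orthogonal to that space. In both cases the second agent predicts the fit from $x_j,p,x_i$. The same two agents with $p=h_0$ represent $\pi_i$, when it is defined.

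We have $F_i(z)=z$ exactly when the residual is orthogonal to $\tilde x_i$, that is, when
$$\psi_i(z):=\|z\|^2\langle\tilde x_i,Y\rangle-\langle\tilde x_i,z\rangle=0. \tag{7}$$
Otherwise $\tilde x_i\in\operatorname{span}\{z,F_i(z)\}$.

A *weakest anchor* is a feature $x_j$ with $j\in B_1$ that minimizes $\|P_{x_j}Y\|$ over $B_1$.

**Lemma B.1.** *For a weakest anchor, if $f\ne0$ is any agent's prediction and $\tilde f\perp Y$, then $f=h_0$.*

*Proof.* Among the agent and its ancestors, take the earliest one with a nonzero prediction. It predicts $P_{x_i}Y$ for some $i\in B_1$. Hence the error of $f$ is at most that of $h_0$. Since $\tilde f\perp Y$, the unique best predictor in $\operatorname{span}\{x_j,f\}$ is $h_0$. So $f=h_0$. ∎

### B.2 Finding a frame

**Lemma B.2.** *Let $X$ be the flat spanned by finitely many available points $\pi$, at least one, and finitely many directions $u$. Allow foot steps and the maps $z\mapsto z-P_uz$. In $O(1)$ steps one can construct either $F(X)$, or a frame whose plane $\mathcal P$ satisfies $\|F(\mathcal P)\|<\|\pi\|$ for all the given points.*

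*Proof.* Call $z\mapsto F(z,\pi)$ a point move and $z\mapsto z-P_uz$ a direction move. The only point of $X$ fixed by all moves is $F(X)$. Start at a given point $q_0$ of least norm. Unless we reach $F(X)$, successive moves produce $q_1,\dots,q_4$ with strictly decreasing norms.

For $t\in\{1,2\}$, the points $q_t,q_{t+1},q_{t+2}$ are noncollinear, because $q_{t+1}=F(q_t,q_{t+1})$. Their plane satisfies the required norm condition. Identify it with $\mathbb C$ so that $q_{t+1}=1$. Then $q_t=1+\tau$ with $\tau\ne0$ imaginary.

We first try to construct a point $c\in\Gamma$. If $q_{t+2}\ne0$, take $c=q_{t+2}$. If $q_{t+2}=0$ was reached by a direction move, that direction is real. The move then sends $q_t$ to $\tau$, and we take $c=F(1,\tau)$.

*Case 1: the moves $q_1\to q_2\to q_3$ are both direction moves.* Take $t=1$. The first move acts on the plane as $z\mapsto\operatorname{Re}z$, so we obtain $\operatorname{Re}c\in(0,1)$. Then $(q_1,\operatorname{Re}c,1)$ is a frame.

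*Case 2: $q_t\to q_{t+1}$ is a point move for some $t\in\{1,2\}$.* Its point is $1+\tau'$, with $\tau'$ imaginary and $|\tau'|>|\tau|$. If $c$ was constructed, choose $a\in\{1+\tau,1+\tau'\}$ outside the line $\mathbb Rc$. Then $(a,c,1)$ is a frame.

Otherwise $q_{t+2}=0$ was reached by a point move, whose point $s$ is real with $|s|>1$. The distance
$$|F(s,1+\tau)|=\frac{|s|\,|\tau|}{\sqrt{(s-1)^2+|\tau|^2}}$$
lies in $(0,|s|)$ and is strictly increasing in $|\tau|$. So $(s,1+\tau,1+\tau')$ is a frame. ∎

From a frame in $\mathcal P$, Lemma A.4 constructs in $O(1)$ steps six points that, after rescaling the coordinates, are $\pm1,\pm25,\pm w$ with $w\ne0$ imaginary. We call these points a *cross* in $\mathcal P$. A point $a$ is *good* if $a\ne F(\mathcal P\cup\{a\})$.

### B.3 Points in general position

**Lemma B.3.** *For $m,n\ge1$ there is a random foot program of size $O(mn)$, whose law depends only on $m$ and $n$, with the following properties. Its inputs are a cross in a plane $\mathcal P$ and a list $A$ of $m$ points. Its output $z$ has depth $O(n+\log2m)$ above the cross and $O(\log 2m)$ above $A$. If all points of $A$ are good, and $\psi$ is a polynomial of degree at most $\Delta\ge1$ that is not identically zero on $Z=\operatorname{aff}(\mathcal P\cup A)$, then*
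$$\Pr[\psi(z)=0]\le\Delta\,(2m)^{O(1)}\,2^{-n}.$$

*Proof.* **Many points on a line.** For nonzero perpendicular $a,b\in\mathbb C$, define
$$a\diamond b=F\big(F(a,b),F(a,-b)\big)=\frac{|b|^2}{|a|^2+|b|^2}\,a .$$
From $\pm a$ and $\pm b$ we can construct $\pm(a\diamond b)$. For $s\in\{1,25\}$ and real $x>0$, put $\theta_s(x)=s\diamond(w\diamond x)$. With $\omega=|w|$, this map sends $\xi=1/x$ to
$$\xi'=1/s+s(\omega\xi^2+1/\omega)^2 .$$
If $\xi\ge\max\{1,1/\omega\}$, then $\xi'$ satisfies the same bound, and
$$s\omega^2\xi^4\le\xi'\le5s\omega^2\xi^4 .$$

Start from $x=\theta_1(1)$, which satisfies the bound, and apply $n$ maps $\theta_s$. We claim that different sequences give values whose ratio is at least $5$. At the first difference the ratio is at least $25/5$. After that, a ratio of at least $5$ becomes one of at least $5^4/125=5$. So a uniformly random sequence produces $\pm x$ in $O(n)$ steps, with $x$ uniform on a set of $2^n$ positive numbers.

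**The program.** From two independent such numbers $x,x'$, form $p=F(x,w\diamond x')$. For each $a\in A$, take two fresh points $p,p'$ of this kind and form $F(F(a,p),p')$. Combine the $m$ results by a balanced tree of foot steps.

Regard the $4m$ random numbers as real variables, and regard $F$ as the rational map defined on pairs of distinct points. A rational map into a flat is *dominant* if every polynomial vanishing on its image vanishes on the whole flat. Products and compositions of dominant maps are dominant. We check that the image at each stage contains a nonempty open set.

(i) As $x,x'$ range over positive numbers, $w\diamond x'$ covers the open segment from $0$ to $w$. So $p$ covers an open subset of $\mathcal P$.

(ii) Let $X=\operatorname{aff}(\mathcal P\cup\{a\})$, and move the origin to $F(X)\ne a$. Consider the sphere in $X$ with diameter $[0,a]$. Take any $z$ strictly inside it that is not perpendicular to $\mathcal P$. Let $C_z$ be the set of points $b$ on the sphere with $b-z\perp z$.

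If $X=\mathcal P$, then $C_z$ has two points. Choose $b\ne a$ in it, and put $p=b$ and $p'=z$. If $\dim X=3$, then $C_z$ is a circle whose plane is not parallel to $\mathcal P$. Choose $b\in C_z\setminus\mathcal P$ so that neither $b-a$ nor $b-z$ is parallel to $\mathcal P$. Let the lines $ab$ and $bz$ meet $\mathcal P$ at $p$ and $p'$. In both cases $F(a,p)=b$ and $F(b,p')=z$.

(iii) Let flats $X,X'$ contain $\mathcal P$, and take any $z\in\operatorname{aff}(X\cup X')$ not perpendicular to $\mathcal P$. Choose $p\in\mathcal P$ with $z-p\perp z$. Write $z-p=u+u'$, where $u$ and $u'$ are directions of $X$ and $X'$. By transferring a direction of $\mathcal P$ between the summands, we can make $u\perp z$, and then $u'\perp z$ too. Since $\mathcal P$ has a nonzero direction orthogonal to $z$, we can also make $u\ne u'$. Then $F(p+2u,p+2u')=z$.

The output is therefore a dominant map into $Z$. By (6), it has the form $N/Q$ with degrees $(2m)^{O(1)}$, and the program agrees with this expression wherever $Q\ne0$. The polynomial $Q^{\Delta+1}\psi(N/Q)$ is nonzero. By the Schwartz–Zippel lemma, it vanishes with probability at most its degree divided by $2^n$. ∎

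Now take $k$ independent outputs and a polynomial that is not identically zero on $Z^k$. Substituting the outputs one at a time shows that the same bound holds with an extra factor $k$.

Suppose $\dim Z=r$. Identify $Z$ isometrically with $\mathbb R^r$, sending $F(Z)$ to $0$. Applying the last remark to the polynomial $\phi_r$ of Corollary 4.2 gives
$$\Pr\big[\Phi_r\text{ maps } r+1 \text{ independent outputs to } F(Z)\big]\ge1-(2m)^{O(1)}\,2^{O(\log^2r)-n}. \tag{8}$$

### B.4 The adaptive designer

**Lemma B.4.** *The foot of any $m\ge2$ points can be constructed from them with size $m^{O(1)}$ and depth $O(\log^2m)$.*

*Proof.* Apply Lemma B.2 with no directions. If it does not return the foot, we obtain a cross in the affine hull for which all the given points are good. For $n$ a large multiple of $\log^2m$, the probability in (8) is positive. Fix a successful outcome. ∎

Theorem 5.2 is the case $J=B_T$ of the next lemma.

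**Lemma B.5.** *Let $J\subseteq B_T$ and $m\ge\max\{|J|,2\}$. Some two-parent network with $d+m^{O(1)}$ agents and depth $T+O(\log^2m)$ does at least as well as every predictor in $\operatorname{span}\{x_i:i\in J\}$.*

*Proof.* For each $i\in B_T$, create an agent observing $x_i$, and call its prediction $f_i$. It is a source if $i\in B_1$. If $i\in B_{t+1}\setminus B_t$ with $t\ge1$, give it one parent $k\in B_t\setminus B_{t-1}$ with $\langle x_i,x_k\rangle\ne0$.

Assume inductively that $f_k\in\alpha x_k+H_{t-1}$ with $\alpha\ne0$. Since $x_i$ is orthogonal to $Y$ and to $H_{t-1}$,
$$\langle x_i,Y-f_k\rangle=-\alpha\langle x_i,x_k\rangle\ne0.$$
So $f_i$ has a nonzero coefficient on $x_i$. This continues the induction and gives $x_i\in\operatorname{span}\{f_i,f_k\}$.

Thus the features in $J$ lie in the span of at most $2m$ nonzero predictions of depth at most $T$. Choose a weakest anchor $x_j$, and discard the predictions equal to $h_0$. If none remain, a source observing $x_j$ suffices.

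For each remaining prediction $f$, Lemma B.1 gives $\tilde f\not\perp Y$. An agent observing $x_j$ and receiving $f$ therefore represents $\tilde f/\langle\tilde f,Y\rangle$. Apply Lemma B.4 to these points. The output is the fit from $x_j$ and all the chosen predictions. ∎

### B.5 Proof of Theorem 5.1

We may assume $T\le d$, since $e_d=0$. We may also assume $d\ge4$, since [BHH+26a, Theorem 6.2] covers bounded $d$. We first describe a random network whose law depends only on $d$ and $T$. On each distribution, it will have error at most $e_T$ with probability at least $d^{-O(1)}$.

**The random network.** Choose $j\in\{1,\dots,d\}$ and $r\in\{2,\dots,d-2\}$ uniformly. Also choose uniformly a two-parent network with at most $c_0$ agents, together with a list of six marked agents. Here $c_0$ is a large absolute constant. There are $d^{O(1)}$ choices in all.

Treat $x_j$ as the anchor and the marked agents as a cross. Let $A_0$ consist of the first point of the cross, and let $n$ be a large multiple of $\log^2d$. For $t=0,\dots,T$, apply Lemma B.3 independently $d$ times to $A_t$, obtaining $z_{t,1},\dots,z_{t,d}$. For $t<T$, let $A_{t+1}$ list the $d^2$ points $F_i(z_{t,k})$.

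Finally, apply $\Phi_r$ to $z_{T,1},\dots,z_{T,r+1}$. The output agent receives this result and the prediction of the first marked agent.

The network has $d^{O(1)}$ agents. Its depth is $O(n+T\log d+\log^2d)$, because a path incurs the $O(n)$ term of Lemma B.3 only when it leaves the cross.

**The initial choices.** Fix a distribution and a weakest anchor. If no $\pi_i$ is defined, then $h_0=f^*$. Otherwise, apply Lemma B.2 to the points $\pi_i$ and the remaining directions $\tilde x_i$, which together span $E$. It follows that, with probability at least $d^{-O(1)}$, our choice of $j$ is this anchor and one of two things holds:

* The first marked agent is exact.
* The marked agents represent a cross in a plane $\mathcal P$, with $\|F(\mathcal P)\|<\|\pi_i\|$ for all $\pi_i$.

In the first case the output is exact, so assume the second.

**The rounds.** Put $Z_t=\operatorname{aff}(\mathcal P\cup A_t)\subseteq E$, so that $2\le\dim Z_t\le d-2$. The point in $A_0$ is good. Suppose all points of $A_t$ are good. We claim that the following statements hold except with probability $d^{O(1)}2^{-n}$.

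1. The points $z_{t,k}$ affinely span $Z_t$.
2. Each polynomial $\psi_i$ from (7) that is not identically zero on $Z_t$ is nonzero at $z_{t,1}$.
3. All points $F_i(z_{t,k})$ are good.

The first two follow from Lemma B.3, applied to a determinant and to the $\psi_i$.

For the third, a point $a$ is good exactly when $\langle a,p-a\rangle\ne0$ for some $p\in\mathcal P$. The map $F_i$ is rational of bounded degree away from $\pi_i$. So Lemma B.3 applies once we find one $z\in\mathcal P$, different from $\pi_i$, for which $F_i(z)$ is good.

Let $g_i=F(\operatorname{span}(\mathcal P\cup\{\tilde x_i\})\cap E)$. It is not a multiple of $\tilde x_i$. Otherwise it would equal $\pi_i$, although $\|g_i\|\le\|F(\mathcal P)\|<\|\pi_i\|$.

Suppose $z\in\mathcal P\setminus\{F(\mathcal P)\}$ and $F_i(z)$ is not good. Since $z$ is good, $F_i(z)\ne z$. Hence $\mathcal P$ and $F_i(z)$ span the same space as $\mathcal P$ and $\tilde x_i$, which forces $F_i(z)=g_i$. It follows that $z\in\operatorname{span}\{g_i,\tilde x_i\}$. This space meets $\mathcal P$ in at most a line, so a suitable $z$ exists. This proves the claim.

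**Each round gains a layer.** Assume the three statements hold in every round, and put $V_t=\operatorname{span}(\{x_j\}\cup Z_t)$. Statement 1 and the identity $F_j(z)=z$ give $V_t\subseteq V_{t+1}$. We prove $H_t\subseteq V_t$ by induction. The case $t=0$ is trivial.

Let $i\in B_{t+1}$. If $\psi_i$ is not identically zero on $Z_t$, then statement 2 gives $x_i\in V_{t+1}$. Otherwise, the quadratic term of $\psi_i$ along a line in $Z_t$ shows that $\tilde x_i\perp Y$. Then (7) gives $\tilde x_i\perp V_t$. There are two cases.

* If $i\in B_1$, apply Lemma B.1 to $P_{x_i}Y$. It shows that $x_i$ is a multiple of $x_j$, so $x_i\in V_{t+1}$.
* If $i\notin B_1$, then both $x_i$ and $\tilde x_i$ are orthogonal to $Y$, while $x_j$ is not. So $x_i=\tilde x_i$. Then $x_i$ is orthogonal to $Y$ and to $H_t\subseteq V_t$, contradicting $i\in B_{t+1}$.

With probability at least $1/d$ we chose $r=\dim Z_T$. In that case, by (8), the last stage predicts $P_{V_T}Y$ with probability at least $1/2$, and this prediction has error at most $e_T$. The total success probability is therefore at least some $\rho\ge d^{-O(1)}$ that does not depend on the distribution.

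**Removing the randomness.** We use two published results. Suppose membership in a family of sets with $k$ real parameters can be tested with $s$ arithmetic operations and comparisons. Then the family has VC dimension $O(ks)$ [GJ95]. Given a family of VC dimension $v$ and a probability measure on its finite ground set, some set of $O((v/\rho)\log(2v/\rho))$ elements meets every member of measure at least $\rho$ [HW87].

Let the ground set consist of the possible outcomes $G$ of our random network. Consider the sets $\{G:\|f_G\|^2\ge\theta\}$, with the $O(d^2)$ parameters $(\Sigma,c,\theta)$. Membership can be tested in $d^{O(1)}$ operations by computing the agents' coefficient vectors in order. For each distribution, the networks with error at most $e_T$ form one of these sets, and its measure is at least $\rho$.

So one list of $d^{O(1)}$ networks contains a successful network for every distribution. Run them in parallel and join their outputs by a binary tree. This adds depth $O(\log d)$. ∎

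### B.6 Proof of Theorem 5.3

All coefficient vectors in a network are computed from $(\Sigma,c)$ by field operations and zero tests. Hence a network that is exact on one generic distribution is exact on all of them.

**From programs to networks.** Let $\Phi,\phi$ be as in Theorem 4.1, and consider $r+2$ features. Use $x_1$ as the anchor, represent $\pi_2,\dots,\pi_{r+2}$, and run $\Phi$. We claim that this network is exact on generic distributions.

Choose affinely independent $a_0,\dots,a_r$ with $\phi\ne0$, in a copy of $\mathbb R^r$ inside $L^2$. Take orthonormal $x_1,e$ orthogonal to this copy, and set $x_{i+2}=e+a_i$ and $Y=x_1+e$. Then $\pi_{i+2}-F(E)=a_i$, so the network is exact. After a small change in $(\Sigma,c)$, the vectors $\pi_{i+2}-F(E)$ are isometric to a nearby tuple, at which $\phi$ is still nonzero. The network is thus exact on an open set of parameters, and this set contains generic ones.

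**Part (a).** We give a smaller vector circuit for $r=d-2$, following the Krylov approach of [KP91]. Scale the inner product so that $\|v_1\|=1$. Let $\Lambda z=\sum_i\langle v_i,z\rangle v_i$ and $y=\sum_i\sigma_iv_i=\Lambda a_0$.

Given all the vectors $\Lambda^kv_i$, the identity
$$\Lambda^{k+1}z=\sum_i\langle v_i,z\rangle\Lambda^kv_i$$
applies $\Lambda^{k+1}$ to any vector with $O(r)$ gates and depth $O(\log r)$. For $k=0,1,3,7,\dots$, apply it to the vectors $\Lambda^kv_i$ and to $y,\Lambda y,\dots,\Lambda^ky$. This produces $\Lambda^ky$ and $m_k=\langle y,\Lambda^ky\rangle$ for all $k<2r$, with $O(r^2\log r)$ gates and depth $O(\log^2r)$.

The vectors $y,\dots,\Lambda^{r-1}y$ form a basis when the $v_i$ are orthogonal with distinct lengths and $a_0=\sum_iv_i$. They therefore form a basis at a generic tuple. So $a_0=\sum_{k<r}\lambda_k\Lambda^ky$, where
$$\sum_{k<r}m_{i+k+1}\lambda_k=m_i\qquad(0\le i<r).$$
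This is a positive definite Hankel system, and reversing its rows makes it Toeplitz. In characteristic zero, a nonsingular Toeplitz system can be solved with $r^2\log^{O(1)}r$ arithmetic operations at depth $O(\log^2r)$ [Pan92; see also KP91]. Theorem 4.1 now gives (a).

**Part (b), first bound.** Fix a generic distribution and an exact two-parent network of depth $D$. Choose a basis among the at most three inputs of each agent.

Suppose we have computed all inner products among the features and the predictions of depth below $t$, as well as their inner products with $Y$. Cramer's rule and bilinearity extend this list to depth $t$ using constant arithmetic depth. We thus compute $\langle f_G,Y\rangle$ at depth $O(D)$. It equals $c^\top\Sigma^{-1}c$ at a generic point, and hence identically.

**Part (b), second bound.** Put $r=d$, and take a circuit of depth $\delta=\delta(r)\ge\log_2r$ for $Q(\Sigma,c)=c^\top\Sigma^{-1}c$. It never divides by zero outside the zero set of a nonzero polynomial $\chi$ with rational coefficients and degree $2^{O(\delta)}$. Let $M$ be as in Corollary 4.2, and let $\mathbf e_i$ be the coordinate vectors. For $k\ne0$,
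$$(M^{-1}\sigma)_i=\tfrac k4\big(Q(kM,\sigma+\mathbf e_i)-Q(kM,\sigma-\mathbf e_i)\big).$$

As $k$ and the tuple vary, each pair $(kM,\sigma\pm\mathbf e_i)$ covers an open set. So at a generic tuple, each $\chi(kM,\sigma\pm\mathbf e_i)$ is a nonzero polynomial in $k$. Some positive integer $k\le2^{O(\delta)}$ avoids all their roots, and this integer can be computed at depth $O(\delta)$.

This gives a vector circuit of depth $O(\delta)$ for $a_0=\sum_i(M^{-1}\sigma)_iv_i$. Theorem 4.1 turns it into a network on $d+2$ features. ∎

## C Proofs for the error bounds

**Lemma C.1.** *For every normalized distribution and $T\ge1$, there is a predictor $f=\sum_{i\in B_T}w_ix_i$ with $\|w\|_1\le1$ and $\|f^*-f\|^2\le1/(2T^3)$.*

*Proof.* For $0\le t\le T$, let $s_t=\sum_{i\notin B_t}w_i^*x_i$ and $\kappa_t=\|s_t\|^2$. If some $\kappa_t=0$, take $f=f^*-s_t$. So assume all $\kappa_t>0$.

The vectors $s_t$ are pairwise orthogonal. Indeed, $s_t\in f^*+H_t$. For $t'>t$, every feature in $s_{t'}$ is orthogonal to $H_t$ and to $Y$, and hence also to $f^*$.

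Put $\alpha_t=\sum_{i\in B_t\setminus B_{t-1}}|w_i^*|$. Then $\sum_t\alpha_t\le1$ and
$$\kappa_{t-1}+\kappa_t=\|s_{t-1}-s_t\|^2\le\alpha_t^2 .$$
With $W=\sum_{t=0}^T1/\kappa_t$, convexity gives
$$2W\ge\sum_{t=1}^T\Big(\frac1{\kappa_{t-1}}+\frac1{\kappa_t}\Big)\ge\sum_{t=1}^T\frac4{\alpha_t^2}\ge4T^3 .$$
Let $f$ be the average of the truncations $f^*-s_t$ with weights $1/(W\kappa_t)$. Its coefficients are supported on $B_T$ and have $\ell_1$ norm at most one. By orthogonality, its error is $1/W\le1/(2T^3)$. ∎

For the lower bounds we use the chain of [KRR26], as normalized in [BHH+26a]. Let $k\le d$, let $\zeta_0,\dots,\zeta_{k-1}$ be independent standard Gaussians, and put $\zeta_k=0$. Define
$$u_i=(\zeta_{i-1}-\zeta_i)/\sqrt2\quad(1\le i\le k),\qquad Y=\frac1k\sum_{i=1}^ku_i=\frac{\zeta_0}{\sqrt2\,k}.$$
Assign $u_1,\dots,u_k$ to any $k$ distinct features, and set the other features to zero. This distribution is normalized and has $e_k=0$.

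If an agent's parents predict within $\operatorname{span}\{u_1,\dots,u_l\}$, then its own prediction can leave this space only if it observes $u_{l+1}$. Suppose no path to the output observes $u_1,\dots,u_k$ in order. By induction, $f_G\in\operatorname{span}\{u_1,\dots,u_{k-1}\}$. This space is orthogonal to $\zeta_0+\dots+\zeta_{k-1}$, so
$$\|f^*-f_G\|^2\ge1/(2k^3). \tag{9}$$

**Lemma C.2.** *Let $k\le d$ and $(2b)^D\le d^{k/2}$. Every network of depth at most $D$ with at most $b\ge2$ parents per agent has error at least $1/(2k^3)$ on some normalized distribution with $e_k=0$.*

*Proof.* There are at most $b^{D-1}$ paths from a source to the output, and each has at most $2^D$ subsequences. The number of ordered lists of $k$ distinct features is
$$d!/(d-k)!\ge(d!)^{k/d}\ge d^{k/2}>b^{D-1}2^D .$$
So some list appears along no path. Place the chain on that list and use (9). ∎

*Proof of Theorem 6.1.* The adaptive lower bound is (9) with $k=D+1$.

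For the adaptive upper bound, we may assume $D$ is large, since $R_b\le1$. Put $T=D-\lceil C'\log^2D\rceil$ for a large constant $C'$, and take $f$ from Lemma C.1.

Following Maurey, let a random vector equal $\operatorname{sign}(w_i)x_i$ with probability $|w_i|$, and zero with the remaining probability. Its mean is $f$, and its norm is at most one. The average of $D^4$ independent copies thus has expected error at most $1/(2T^3)+D^{-4}$. So some predictor using at most $D^4$ features from $B_T$ satisfies this bound. Lemma B.5 matches it at depth $T+O(\log^2D)\le D$. Finally,
$$\frac1{2T^3}+\frac1{D^4}=\frac{1+O((\log^2D)/D)}{2D^3}.$$

For the oblivious upper bound, $D\ge C\log^2d$ lets us apply Theorem 5.1 with $T=\Omega(D/\log d)$. Lemma C.1 gives $e_T\le1/(2T^3)$.

For the oblivious lower bound, apply Lemma C.2 with $k=\lceil2D\log(2b)/\log d\rceil$. In the stated range of $D$, we have $k\le d$ and $k=O(D/\log d)$. ∎
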